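\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,caption}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\qb}{\bar q}
\newcommand{\rb}{\bar r_n}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=3pt,topsep=3pt}
\title{Hidden Eligibility in a Cohort of Early Adopters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hidden subsidies make early adoption harder to interpret. Lukyanov and Zolotarev (2026) determine when partial disclosure of eligibility beats both optimised opacity and optimised full disclosure, assuming that a late user sees one early decision. We extend their characterisation to any number of simultaneous early users with conditionally independent binary signals and independent eligibility. Reports still depend on eligibility alone, and indifferent users adopt. The required externality and the upper bound on the benefit of early adoption are the same for every cohort size. The remaining condition is determined by a linear programme. We give explicit necessary and sufficient bounds that meet as the cohort grows, and show that early adoption no longer needs a timing advantage. For large cohorts near full coverage, a report that hides the true record among random decoys asymptotically does as well as a report written after the early choices. When the externality condition holds and the cohort is large, optimal coverage lies strictly inside the jump by which an opaque programme abandons imitation.
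\end{abstract}

\section{Introduction}\label{sec:introduction}

A household deciding on a new technology has usually watched several neighbours decide first. Suppose that some of them were privately offered a generous rebate. Each refusal then identifies a neighbour who had no rebate and received bad news. Each adoption remains ambiguous. An official statement about eligibility will be read together with this whole pattern, and the same statement may encourage imitation after one pattern and prevent it after another.

\citet{LZ} study a government that chooses the coverage of such a rebate and a rule for reporting eligibility. Their main theorem gives necessary and sufficient conditions for partial certification to beat both the best opaque programme and the best fully disclosed one. It concerns a single early user, and their Section 6.3 leaves the observation of a cohort open. In this paper, we answer the same question for a cohort of any size $n$, with the same instruments.

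With one early user, an optimal report has one incentive constraint to meet. With a cohort, there is a constraint for every set of non-adopters after which imitation is wanted. The report is drawn before that set is known. Opacity can also have many credibility thresholds, and a government stopped at one of them cannot release good news without endangering imitation elsewhere.

We first classify the coverages at which each of the two restricted rules is optimal. Suppose that imitating an uninformative adoption is socially valuable. Full disclosure is then never optimal at interior coverage. Opacity is never optimal between its \emph{lowest} credibility threshold and full coverage, even at the higher thresholds. The lowest threshold tends to zero as the cohort grows.

Our main result, Theorem \ref{thm:main}, turns this classification into necessary and sufficient conditions for every $n$. The externality condition and the upper endpoint found by Lukyanov and Zolotarev remain exact. The lower endpoint changes. For every odd $n\geq3$, the set of benefits at which partial disclosure wins contains their interval and extends below it. In the limit, it is enough that the marginal benefit of coverage exceed the marginal cost of starting a programme. A timing advantage for early adoption, which is necessary when $n=1$, is no longer needed.

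We then solve the reporting problem in the limit where the cohort grows and the expected number of ineligible users stays bounded. The government publishes random lists of possible records, one of which is true. The identities of the non-adopters determine how much the late user can extract from these lists. This report asymptotically attains the value available to a government that sees the early choices before speaking. Theorem \ref{thm:large} uses it to find the limiting welfare gain and to show that partial disclosure again supports intermediate coverage. That coverage ordering is proved for sufficiently large cohorts only.

\subsection{Related literature}\label{sec:literature}

The closest work is \citet{LZ}. The payoffs, the instruments, the reduction to one rebate amount, and the comparison of two opaque branches are theirs. Their extensions add delivery failures, private late information, and dispersed late costs, always with one early action. We vary the number of early actions and keep their benchmark late user.

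We represent reports by the splitting method of \citet{KG}. The early choices act as side information that the sender lacks when the report is drawn, as in persuasion of a privately informed receiver \citep{KMZL,GS}. In our problem the government also shapes this side information through coverage.

Using a receiver's own information as a key is an established idea. The fuzzy vault of \citet{JS} hides genuine data among decoys, so that only someone with a sufficiently overlapping set can recover a secret. \citet{CFG} study public signals that a receiver decodes with private information, with an application to persuasion. A recent preprint on public and private communication \citep{PP} uses lists containing a true type and fictitious ones. Our construction belongs to this family. What is specific to it is the choice of decoy densities, which lets each record become visible at its own number of non-adopters.

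In observational learning, eligible users resemble the fake agents of \citet{PB}, who always appear to buy. Those authors find a sequence of thresholds in the fraction of fake agents, without a designer who reports on their identities. \citet{BHJ} study disclosure of past actions and transfers in a long sequence. Here all actions are public and only eligibility can be concealed.

Section \ref{sec:model} sets out the model, and Section \ref{sec:reporting} compares reports at fixed coverage. Section \ref{sec:policy} states the main theorem. Section \ref{sec:large} treats large cohorts, Section \ref{sec:limits} records the limits of the analysis, and Section \ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\section{Environment and behaviour}\label{sec:model}

\subsection{The cohort and the policy}

There are $n\geq1$ early users, indexed by $[n]=\{1,\dots,n\}$, and one late user. Adoption pays $\theta-c$ and non-adoption pays zero. The state $\theta\in\{0,1\}$ has a uniform prior. Early users receive conditionally independent signals, high or low, which match the state with probability $q$. We assume $1/2<c<q<1$. Each early adoption has external benefit $\eta+\tau$, and late adoption has external benefit $\eta$, with $\eta>0$ and $\tau\geq0$.

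An uninformed government commits to coverage $r\in[0,1]$, a rebate $s\geq0$, and a reporting rule. Each early user is eligible with probability $r$, independently of the other users, the signals, and the state. Let $I\subseteq[n]$ be the set of \emph{ineligible} users. The rule draws a message $m$ from a finite set with probability $\pi(m\mid I)$. Full disclosure reveals $I$, and opacity sends a constant message.

Early users act simultaneously, each knowing only her own signal and eligibility. An eligible adopter receives $s$. Let $N$ be the set of non-adopters. The late user sees the policy, $N$, and $m$, and receives no payment. Everyone adopts when indifferent.

Welfare is the expected sum of adoption payoffs and external benefits, less $nG(r)$ and less $\lambda\geq0$ times expected rebates. The administrative cost $G$ is continuously differentiable and strictly convex, with $G(0)=0$ and $G'\geq0$. For $n=1$ this is the benchmark of \citet{LZ}. Throughout, we write
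\[
 u=1-r,\quad \qb=1-q,\quad \Lambda=\frac q{\qb},\quad C=\frac c{1-c},\quad d=c-\tfrac12,\quad \zeta=\eta-d.
\]
Thus $1<C<\Lambda$, and a user without a rebate adopts when her odds on $\theta=1$ are at least $C$.

\subsection{The rebate and the objective}

The argument of \citet[Lemma 2]{LZ} applies user by user. A rebate below $s_0=q+c-1$ changes no action and makes the report uninformative about the state, so it is no better than zero coverage. Every rebate of at least $s_0$ makes all eligible users adopt, and $s_0$ is the cheapest. We therefore fix $s=s_0$. The set $N$ then consists of the ineligible users with low signals.

Net of financing costs, each early user contributes $(q-c+\eta+\tau)/2+Br$, where
\begin{equation}
 B=\frac{\eta+\tau-s_0}{2}-\lambda s_0.\label{eq:B}
\end{equation}
Let $L(r)$ be the late user's expected social contribution under the best report. Let $L_T(r)$ and $L_O(r)$ be her contributions under full disclosure and opacity. Up to a constant, the government maximises
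\begin{equation}
 n\{Br-G(r)\}+L(r).\label{eq:objective}
\end{equation}
The restricted problems replace $L$ by $L_T$ or $L_O$. We say that \emph{partial disclosure is strictly optimal} if the maximum of \eqref{eq:objective} exceeds both restricted maxima, with coverage chosen separately in all three problems. Results are stated for every real $B$. The restriction $\tau\geq0$ selects the half-line $B\geq(\eta-s_0)/2-\lambda s_0$.

\section{Eligibility reporting in a cohort}\label{sec:reporting}

\subsection{The information in the early choices}

Let $N\subseteq I$, with $|I|=k$ and $|N|=j$. We call $j$ the \emph{level} of the history. The probability of $N$ given $I$, and the posterior given both sets, are
\[
 w(k,j)=\frac{q^{k-j}\qb^{\,j}+\qb^{\,k-j}q^j}{2},\qquad
 p(k,j)=\frac{\Lambda^{k-2j}}{1+\Lambda^{k-2j}}.
\]
The weighted private and social gains from late adoption are $\gamma=w\,(p-c)$ and $v=\gamma+\eta w$. We have $\gamma(k,j)>0$ if $k>2j$, and $\gamma(k,j)<0$ otherwise. Hence no report induces adoption above level
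\[
 M=\lfloor(n-1)/2\rfloor.
\]
At $k=2j$ we have $\gamma=-dw$ and $v=\zeta w$. We will also use the identity
\begin{equation}
 v+\frac\zeta d\,\gamma=\frac\eta d\,w\,(p-\tfrac12).\label{eq:identity}
\end{equation}

Let $P_r(I)=u^{|I|}r^{n-|I|}$. A message corresponds to the nonnegative measure $\nu(I)=P_r(I)\pi(m\mid I)$, and a report is any finite decomposition of $P_r$ into such measures. Write $\delta_I$ for the unit mass at $I$. For $f\in\{w,\gamma,v\}$, put $f_\nu(N)=\sum_{I\supseteq N}\nu(I)f(|I|,|N|)$. The social value of a message is
\begin{equation}
 \LL(\nu)=\sum_Nv_\nu(N)\,\ind\{\gamma_\nu(N)\geq0\}.\label{eq:message}
\end{equation}
Every term is nonnegative, because $v_\nu\geq\gamma_\nu$.

\begin{lemma}\label{lem:lp}
An optimal report exists at every coverage. Its value is
\begin{equation}
 L(r)=\max\Big\{\sum_D\sum_{N\in D}v_{\nu_D}(N):\ \nu_D\geq0,\ \sum_D\nu_D=P_r,\ \gamma_{\nu_D}(N)\geq0\text{ for }N\in D\Big\},\label{eq:lp}
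\end{equation}
where $D$ ranges over collections of subsets of $[n]$. The function $L$ is Lipschitz, and all three coverage problems attain their maxima.
\end{lemma}

\begin{proof}
Merging the messages that induce adoption on the same collection $D$ turns any report into a feasible point with the same value. Conversely, a feasible point is a report, and any adoption outside $D$ only adds to its value. The programme is feasible and bounded for every nonnegative right-hand side. Its value is therefore continuous and piecewise linear in $P_r$, hence Lipschitz in $r$. Finally, $L_T$ is a polynomial, and $L_O(r)=\LL(P_r)$ is upper semicontinuous by \eqref{eq:message}.
\end{proof}

\subsection{When full disclosure is optimal}

Define
\begin{equation}
 \kappa=\frac{\eta(2q-1)}{4d}>\frac\eta2.\label{eq:kappa}
\end{equation}
When $\eta>d$, this is the largest late benefit that the government can obtain per ineligible user.

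\begin{proposition}\label{prop:full}
If $\eta\leq d$, then $L=L_T$. If $\eta>d$, then $L>L_T$ on $(0,1)$ and $L(r)\leq\kappa nu$ on $[0,1]$. In that case also $L(r)\geq\kappa nu\,r^{n-1}$ whenever $(q-c)nu\leq2dr$.
\end{proposition}

\begin{proof}
Full disclosure induces adoption exactly when $k>2j$. If $\eta\leq d$, these are exactly the cases with $v(k,j)>0$, so no report does better.

Let $\eta>d$ and $0<r<1$. Starting from full disclosure, move a small mass $\varepsilon$ of the record $I=\varnothing$ into the message for $I=\{1\}$. Adoption after $N=\varnothing$ survives in that message, and welfare rises by $\zeta\varepsilon$.

Under any report, the late user's expected private gain is nonnegative. Adding $\zeta/d$ times this gain and using \eqref{eq:identity} gives
\[
 L(r)\leq\frac\eta d\,\E\big[(p(|I|,|N|)-\tfrac12)_+\big].
\]
Given $|I|=k$, the expectation is one quarter of the total variation distance between the laws of $k$ signals in the two states. That distance is at most $k(2q-1)$, and $\E|I|=nu$.

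For the lower bound, pool all singleton records, of total mass $z=nur^{n-1}$, with mass $z(q-c)/(2d)$ of the empty record. The stated inequality makes this feasible. The posterior after $N=\varnothing$ is $c$, so this message is worth $\eta z\{1/2+(q-c)/(2d)\}=\kappa z$.
\end{proof}

\subsection{When opacity is optimal}

Under opacity, the odds at level $j$ are
\begin{equation}
 \Lambda^{-j}\ell(r)^{n-j},\qquad \ell(r)=\frac{1-u\qb}{1-uq}.\label{eq:odds}
\end{equation}
The ratio $\ell$ falls strictly from $\Lambda$ to one as coverage rises, and the odds fall strictly with $j$. For $0\leq j\leq M$, the late user thus adopts at level $j$ exactly when $r\leq r_j$, where
\begin{equation}
 r_j=\frac{q-\qb\ell_j}{q\ell_j-\qb},\qquad \ell_j=(C\Lambda^j)^{1/(n-j)},\qquad 0<r_M<\dots<r_0<1.\label{eq:thresholds}
\end{equation}
Write $\rb=r_M$ for the lowest threshold. It tends to zero as $n\to\infty$, because $\ell_M\to\Lambda$. Above the highest threshold $r_0$, opacity induces no imitation. Let
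\[
 \OO=\{r\in(0,1):L_O(r)=L(r)\},\qquad \bar\eta_n=c-\frac1{1+\Lambda^M}.
\]

\begin{proposition}\label{prop:opaque}
There are numbers $d\leq\eta_n^-\leq\eta_n^+\leq\bar\eta_n$, depending only on $(n,q,c)$, such that for every $\eta>d$,
\[
 \OO=\begin{cases}
 \varnothing,&\eta<\eta_n^-,\\
 \{\rb\},&\eta_n^-\leq\eta<\eta_n^+,\\
 (0,\rb],&\eta\geq\eta_n^+.
 \end{cases}
\]
If $n$ is even or $n\leq3$, then $\eta_n^-=\eta_n^+=\bar\eta_n$.
\end{proposition}

The difficult coverages are the thresholds $r_J$ with $J<M$. There the late user is indifferent after every set of $J$ refusals. The proof constructs a rare message that preserves all of these indifferences and retains adoption after fewer refusals, yet induces adoption after a particular set of $J+1$ refusals. This is possible because refusals reveal who was ineligible. The right set of refusals rules out every unfavourable record in the message.

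\section{Programme coverage and the value of partial disclosure}\label{sec:policy}

\subsection{The characterisation for every cohort size}

Put $F(r)=L(r)/n-G(r)$, which does not depend on $\tau$. For $0\leq a<1$, define
\begin{equation}
 \underline B(a)=\max_{0\leq r\leq a}\ \inf_{a<r'\leq1}\frac{F(r)-F(r')}{r'-r}.\label{eq:lower}
\end{equation}
Let $\mathcal K$ be the closed, possibly empty, interval of benefits $B$ at which $\rb$ maximises $Br+F(r)$. Finally, set
\[
 \epsilon_n=\binom{2M}{M}4^{-M}=O(n^{-1/2}),\qquad \sigma_n=\min\{1,\epsilon_n/q\}.
\]

\begin{theorem}\label{thm:main}
Let $n\geq1$. If $\eta\leq d$, partial disclosure is never strictly optimal. If $\eta>d$, the following statements hold.
\begin{enumerate}
\item Partial disclosure is strictly optimal if and only if $B<G'(1)+\kappa$ and $B$ satisfies the condition in Table \ref{tab:main}. The middle row can apply only when $n$ is odd and at least five.
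\item A sufficient condition is
\begin{equation}
 G'(\rb)+\sigma_n\kappa<B<G'(1)+\kappa.\label{eq:sufficient}
\end{equation}
It holds on a nonempty open interval of positive $\tau$, and is also necessary when $n=1$. For every $n$, a necessary condition is
\begin{equation}
 G'(0)-\tfrac12\zeta\epsilon_n<B<G'(1)+\kappa.\label{eq:necessary}
\end{equation}
Both lower endpoints converge to $G'(0)$ as $n\to\infty$.
\item There is a unique $B_n^\dagger$ such that all optimal opaque coverages are at most $r_0$ for $B<B_n^\dagger$, and all exceed $r_0$ for $B>B_n^\dagger$. At $B_n^\dagger$ there is an opaque optimum of each kind, and partial disclosure is strictly optimal.
\end{enumerate}
\end{theorem}

\begin{center}\begin{minipage}{\textwidth}\centering
\captionof{table}{The remaining condition for strict optimality}\label{tab:main}
\begin{tabular}{@{}ll@{}}
\toprule
External benefit & Condition on $B$\\
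\midrule
$d<\eta<\eta_n^-$ & $B>\underline B(0)$\\
$\eta_n^-\leq\eta<\eta_n^+$ & $B>\underline B(0)$ and $B\notin\mathcal K$\\
$\eta\geq\eta_n^+$ & $B>\underline B(\rb)$\\
\bottomrule
\end{tabular}
\end{minipage}\end{center}

The upper endpoint is independent of $n$ for a simple reason. Near full coverage, there is rarely more than one ineligible user, and she generates late benefit $\kappa$. Proposition \ref{prop:full} shows that larger groups never generate more per member. The local comparison with full coverage is therefore also global.

\subsection{Comparison with a single early user}

In our notation, Theorem 6 of \citet{LZ} says that, for $n=1$, partial certification is strictly optimal exactly when $\eta>d$ and
\[
 G'(\bar r_1)+\kappa<B<G'(1)+\kappa.
\]
Their expression $b-\chi(\eta-d)$ equals $B-\kappa$. They also place the opaque switch inside this interval. These statements are the case $n=1$ of Theorem \ref{thm:main}.

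For odd $n\geq3$, we have $\ell_M^{M+1}=C\Lambda^M>C^{M+1}$, so $\rb<\bar r_1$. Also $\sigma_n<1$, since $\epsilon_n\leq1/2<q$. Interval \eqref{eq:sufficient} therefore strictly contains theirs.

The role of timing changes as well. With one early user, strict optimality requires $\tau>0$. Now suppose that $\tau=0$ and
\[
 \eta>2G'(0)+(1+2\lambda)s_0.
\]
Then $\eta>s_0>d$ and $G'(0)<B<\kappa$, so partial disclosure is strictly optimal in every sufficiently large cohort. Even a small programme passes the lowest credibility threshold of such a cohort.

\section{Large cohorts}\label{sec:large}

Throughout this section, $\eta>d$ and $(q,c,\eta,\lambda,G)$ are fixed. We study $G'(1)<B<G'(1)+\kappa$. In this range the government would cover everyone if there were no late user. It leaves a few users ineligible only for the information that their choices supply.

\subsection{An asymptotically optimal report}

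If $n(1-r)\to x$, the number of ineligible users is asymptotically Poisson. For $f\in\{w,\gamma,v\}$, let
\[
 \hat f_x(k,j)=e^{-x}\frac{x^k}{k!}\binom kj f(k,j).
\]
A government allowed to see $N$ before reporting could recommend adoption with any probabilities $\alpha(k,j)\in[0,1]$ that the late user obeys. Its limiting value is
\begin{equation}
 \Phi(x)=\max_\alpha\Big\{\sum_{j\leq k}\alpha(k,j)\hat v_x(k,j):\ \sum_{k\geq j}\alpha(k,j)\hat\gamma_x(k,j)\geq0\text{ for every }j\Big\}.\label{eq:Phi}
\end{equation}
This problem separates by level and is solved by cutoffs in $k$. To evaluate it, define
\begin{equation}
 y(x)=e^{-x}\sum_{j\geq0}\frac{(q\qb x^2)^j}{(j!)^2},\qquad
 \Psi(x)=\kappa\int_0^xy(t)\,dt,\qquad \bar x=\frac{\log C}{2q-1}.\label{eq:Psi}
\end{equation}
Here $y(x)$ is the probability that the ineligible users' signals are evenly split. By \eqref{eq:thresholds}, $\bar x$ is the limit of $n(1-r_0)$.

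\begin{proposition}\label{prop:decoy}
Along any sequence with $n\to\infty$ and $n(1-r)\to x<\infty$, the optimal value $L(r)$ of reports based on eligibility alone converges to $\Phi(x)$. Moreover, $\Phi\leq\Psi$, with equality on $[0,\bar x]$, and $\Psi$ is strictly concave.
\end{proposition}

The report works as follows. Having seen the record, the government draws the largest number $J$ of refusals after which it wants imitation. It places the record in a random list of decoys of the same size. The list is dense enough that a typical set of $J$ users belongs to many decoys, but so sparse that a typical set of $J+1$ users belongs to none. Lists are also published for the sizes and cutoffs that were not drawn. Up to $J$ refusals, the late user then learns essentially only that the cutoff has not been passed.

\subsection{The welfare gain and intermediate coverage}

The counterparts of $\Phi$ under full disclosure and opacity are
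\[
 T(x)=\sum_{k>2j}\hat v_x(k,j),\qquad
 \Omega(x)=\sum_{j:\ C\Lambda^j\leq e^{(2q-1)x}}\ \sum_{k\geq j}\hat v_x(k,j).
\]
For $f\in\{\Phi,T,\Omega\}$ and $\beta>0$, write $f^*(\beta)=\max_{x\geq0}\{f(x)-\beta x\}$. Set
\[
 \beta_C=\kappa y(\bar x),\qquad \beta^\dagger=\max_{x\geq\bar x}\frac{\Omega(x)}x.
\]

\begin{theorem}\label{thm:large}
Let $\eta>d$. Let $n\to\infty$ with $B\to G'(1)+\beta$, where $0<\beta<\kappa$. Let $r^*$ and $r_T$ be any optimal coverages under unrestricted reporting and full disclosure.
\begin{enumerate}
\item The total welfare gain over the better restricted programme converges to
\[
 \Phi^*(\beta)-\max\{T^*(\beta),\Omega^*(\beta)\}>0.
\]
\item If $\beta>\beta_C$, then $n(1-r^*)$ converges to the unique solution of $\kappa y(x)=\beta$. For all sufficiently large $n$, $r_0<r^*<r_T$.
\item We have $B_n^\dagger\to G'(1)+\beta^\dagger$ and $\beta_C<\beta^\dagger<\kappa$. For all sufficiently large $n$, the high opaque optimum at $B_n^\dagger$ is one. Every joint optimum at $B_n^\dagger$ then lies strictly between it and every low opaque optimum.
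\end{enumerate}
\end{theorem}

The equation in part (ii) has a direct reading. Leaving one more user ineligible sacrifices $\beta$ in net early benefits. Her signal is worth $\kappa$ when the other informative signals are tied, which happens with probability $y(x)$.

\section{Limits of the analysis}\label{sec:limits}

For general $n$, the exact lower endpoint in Theorem \ref{thm:main} is expressed through the linear programme \eqref{eq:lp}, whose size grows rapidly. Conditions \eqref{eq:sufficient} and \eqref{eq:necessary} avoid that programme. For odd $n\geq5$, we have no closed form for $\eta_n^\pm$ and do not determine whether they differ.

\citet{LZ} order the three optimal coverages throughout their strict region when $n=1$. Theorem \ref{thm:large} gives an ordering for large cohorts when $\beta_C<\beta<\kappa$, a range that includes the switch. We do not establish it for every intermediate cohort size.

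The limiting gain is measured in total welfare with one late user, so it vanishes per early user. The decoy report relies on the late user seeing who declined and processing long lists. It identifies what reporting can achieve, and we do not claim that separate certificates for individual users achieve as much. Finally, we retain adoption at indifference and do not allow early users to observe one another.

\section{Conclusion}\label{sec:conclusion}

The case for partial disclosure of eligibility does not depend on there being a single early decision. For every cohort size, it requires the same externality and ends at the same benefit of early adoption. Large cohorts widen its scope, because opacity ceases to be optimal at very low coverage. Near full coverage, they also make it asymptotically costless to draw the report before anyone acts.

\appendix

\section{Proofs for a cohort of fixed size}\label{app:finite}

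\subsection{Proof of Proposition \ref{prop:opaque}}
\begin{proof}
Fix $r\in(0,1)$. Let $J$ be the highest level at which opacity induces adoption, with $J=-1$ if there is none. For a nonnegative measure $\nu$, put
\[
 \Delta_J(\nu)=\LL(\nu)-\sum_{|N|\leq J}v_\nu(N).
\]

\emph{A test for improvement.} Split $P_r$ into $\varepsilon\nu$ and $P_r-\varepsilon\nu$. This is a report for small $\varepsilon>0$, because $P_r$ has full support. The second message preserves every strict decision made under opacity. Indifference occurs only if $r=r_J$, and then only at level $J$. Adoption is preserved there if
\begin{equation}
 \gamma_\nu(N)\leq0\quad\text{whenever }|N|=J.\label{eq:tie}
\end{equation}
Thus, if $r$ is not a threshold or \eqref{eq:tie} holds, the split changes welfare by $\varepsilon\Delta_J(\nu)$.

\emph{Auxiliary measures.} Suppose $J\geq0$ and $n\geq2J+2$. A cohort of $n-1$ users then has a level-$J$ threshold, given by \eqref{eq:thresholds}. Let $\varphi_i$ be the law of $I$ when user $i$ is surely eligible and the others are covered independently at that threshold. By \eqref{eq:odds},
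\begin{equation}
 \begin{aligned}
 w_{\varphi_i}(N)&=0&&\text{if }i\in N,\\
 \gamma_{\varphi_i}(N)&=0&&\text{if }|N|=J,\\
 \gamma_{\varphi_i}(N)&>0&&\text{if }|N|<J\text{ and }i\notin N.
 \end{aligned}\label{eq:aux}
\end{equation}

\emph{Coverage above $\rb$.} Here $J<M$, so $n\geq2J+3$. If $r$ is not a threshold, take $\nu=\delta_{[n]}$. It induces adoption at every level up to $M$, so $\Delta_J(\nu)>0$.

If $r=r_J$, fix a set $A$ of size $J+1$ and take
\[
 \nu=\delta_{[n]}+\frac{\gamma(n,J)}{|\gamma(J,J)|}\sum_{|I|=J}\delta_I+t\sum_{i\in A}\varphi_i.
\]
At level $J$, the first two terms cancel in $\gamma_\nu$ and the third contributes zero. Hence the late user adopts there and \eqref{eq:tie} holds. A set $N$ of lower level misses some $i\in A$, so \eqref{eq:aux} gives $\gamma_\nu(N)>0$ for large $t$. The only record in the support that contains $A$ is $[n]$, and $\gamma(n,J+1)>0$. Adoption therefore follows $N=A$ as well. The remaining terms of \eqref{eq:message} are nonnegative, so $\Delta_J(\nu)\geq v(n,J+1)>0$. We conclude that $\OO\subseteq(0,\rb]$.

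\emph{Coverage at most $\rb$.} Now $J=M$. Since adoption above level $M$ is impossible,
\begin{equation}
 \Delta_M(\nu)=-\sum_{|N|\leq M}v_\nu(N)\,\ind\{\gamma_\nu(N)<0\}.\label{eq:DeltaM}
\end{equation}
The gain of any report over opacity is the sum of \eqref{eq:DeltaM} over its messages. For fixed $\nu$, this expression is affine and nonincreasing in $\eta$. It is nonpositive for $\eta\geq\bar\eta_n$, because $p(k,j)\geq1/(1+\Lambda^M)$ when $j\leq M$.

Let $\eta_n^+$ be the least $\eta\geq d$ at which $\Delta_M(\nu)\leq0$ for all $\nu$. For $\eta\geq\eta_n^+$, opacity is optimal throughout $(0,\rb]$. For $d<\eta<\eta_n^+$, the test improves on it at every $r\in(0,\rb)$. Let $\eta_n^-$ be the least $\eta\geq d$ at which opacity is optimal at $\rb$. Both minima exist, since the defining conditions describe closed upper half-lines. This gives the classification and $\eta_n^-\leq\eta_n^+\leq\bar\eta_n$.

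If $n\leq2$, then $\bar\eta_n=d$ and the last claim is immediate. Otherwise let $d\leq\eta<\bar\eta_n$, so that $v(M,M)<0$. Fix a set $A$ of size $M$. For $n=3$, take $\nu=\delta_A$. For even $n=2M+2$, take $\nu=\delta_A+t\sum_{i\in A}\varphi_i$ with $t$ large. In both cases \eqref{eq:tie} holds, and $A$ is the only set of level at most $M$ with $\gamma_\nu<0$. Hence $\Delta_M(\nu)=-v(M,M)>0$. Opacity is not optimal at $\rb$, which proves $\eta_n^-=\bar\eta_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Proposition \ref{prop:full} settles $\eta\leq d$. Assume $\eta>d$.

\emph{Part (i).} Reports are irrelevant at $r=0$ and $r=1$. The restricted maxima are attained, and full disclosure is suboptimal at every interior coverage. Partial disclosure is therefore strictly optimal exactly when
\begin{equation}
 \text{no maximiser of }Br+F(r)\text{ belongs to }\{0\}\cup\OO\cup\{1\}.\label{eq:criterion}
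\end{equation}
Since $L(1)=0$, the value of coverage $r$ relative to full coverage is
\[
 -Bu+G(1)-G(r)+L(r)/n.
\]
By Proposition \ref{prop:full} and strict convexity, this is strictly less than $\{G'(1)+\kappa-B\}u$ for $u>0$, and equals that bound up to $o(u)$ as $u\to0$. Thus full coverage is optimal exactly when $B\geq G'(1)+\kappa$, and is then the only optimum.

Some maximiser lies in $[0,a]$ exactly when some $r\leq a$ is at least as good as every $r'>a$. This is the inequality $B\leq\underline B(a)$. The maximum in \eqref{eq:lower} exists because the inner infimum is finite and upper semicontinuous in $r$. Substituting the three cases of Proposition \ref{prop:opaque} into \eqref{eq:criterion} gives the table.

\emph{Part (ii): a binomial bound.} Let $f_1$ and $f_0$ be the probabilities of exactly $M$ refusals among $n-1$ users in states one and zero. They equal $\binom{n-1}Ma^M(1-a)^{n-1-M}$ at $a=u\qb$ and $a=uq$, respectively. If $n-1=2M$, the maximum over $a$ is $\epsilon_n$. If $n-1=2M+1$, it is $\binom{2M}M\{M(M+1)/(2M+1)^2\}^M\leq\epsilon_n$. Hence $f_0,f_1\leq\epsilon_n$. Differentiating the binomial distribution function gives
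\begin{equation}
 \frac{\partial}{\partial r}\Prb(|N|\leq M\mid\theta=1)=n\qb f_1,\qquad
 \frac{\partial}{\partial r}\Prb(|N|\leq M\mid\theta=0)=nqf_0.\label{eq:pivot}
\end{equation}
For $r\leq\rb$, \eqref{eq:odds} gives $f_1/f_0\geq C/\ell(r)\geq1/\Lambda$. Therefore $qf_0-\qb f_1\leq(2q-1)f_0/q$. If $M\geq1$, then $f_0/q\leq\epsilon_n/q=\sigma_n$. If $M=0$, then $f_1\geq f_0$ and $\sigma_n=1$. In both cases,
\begin{equation}
 qf_0-\qb f_1\leq(2q-1)\sigma_n\qquad\text{for }r\leq\rb.\label{eq:pivotbound}
\end{equation}

\emph{Part (ii): sufficiency.} Define the polynomials
\[
 V(r)=\sum_{|N|\leq M}v_{P_r}(N),\qquad \Gamma(r)=\sum_{|N|=M}\gamma_{P_r}(N).
\]
On $[0,\rb]$ we have $L\geq L_O=V$, with equality on $\{0\}\cup\OO$. On that interval, \eqref{eq:pivot} and \eqref{eq:pivotbound} give
\begin{equation}
 V'=\frac n2\big\{(\tfrac12+\zeta)\qb f_1-(\tfrac12-\zeta)qf_0\big\}
 \geq-\frac n4(2q-1)\sigma_n\geq-n\kappa\sigma_n.\label{eq:Vprime}
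\end{equation}

To expand beyond $\rb$, let $\psi$ put equal mass on all records of size $2M$, normalised so that $\sum_{|N|=M}w_\psi(N)=1$. This message induces adoption exactly below level $M$. Its total private and social weights at level $M$ are $-d$ and $\zeta$. For $r$ slightly above $\rb$, split off $\varepsilon\psi$ with $\varepsilon=-\Gamma(r)/d>0$. By symmetry, the remaining message leaves the late user indifferent at every history of level $M$. By continuity, it retains adoption at lower levels. Hence
\[
 L(r)\geq V(r)+\frac\zeta d\,\Gamma(r).
\]
Now
\[
 \Gamma(r)=\frac12\binom nMu^M\big\{(1-c)\qb^{M}(1-u\qb)^{n-M}-cq^M(1-uq)^{n-M}\big\}.
\]
The expression in braces vanishes at $\rb$, so $\Gamma'(\rb)=\frac n2\{(1-c)\qb f_1-cqf_0\}$. Consequently, at $\rb$,
\begin{equation}
 V'+\frac\zeta d\,\Gamma'=-\frac{n\eta}{4d}(qf_0-\qb f_1)\geq-n\kappa\sigma_n.\label{eq:kink}
\end{equation}
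By \eqref{eq:Vprime} and \eqref{eq:kink}, the lower right derivative of $Br+F(r)$ at every point of $\{0\}\cup\OO$ is at least $B-G'(\rb)-\sigma_n\kappa$. Under \eqref{eq:sufficient} this is positive, and full coverage is not optimal either. Thus \eqref{eq:criterion} holds.

The interval in \eqref{eq:sufficient} is nonempty because $\rb<1$ and $\sigma_n\leq1$. By \eqref{eq:kappa}, its upper endpoint exceeds the value of $B$ at $\tau=0$. It therefore contains an open interval corresponding to positive $\tau$.

\emph{Part (ii): necessity.} If $n=1$, Proposition \ref{prop:full} gives $L(r)=\kappa u$ on $[\bar r_1,1]$. For $B\leq G'(\bar r_1)+\kappa$ the objective decreases there. A maximiser then lies in $[0,\bar r_1]=\{0\}\cup\OO$, so \eqref{eq:sufficient} is necessary.

For general $n$, let $Z\geq|N|$ count the low signals of all early users, including eligible ones. Conditional on all signals, the record, and the message, the social gain from late adoption is positive if $Z\leq M$ and at most $\zeta$ if $Z>M$. At zero coverage, adoption occurs exactly when $Z\leq M$. At any coverage, it requires $|N|\leq M$. Since $Z$ has the law of $|N|$ at zero coverage, \eqref{eq:pivot} yields
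\[
 L(r)-L(0)\leq\zeta\{\Prb(|N|\leq M)-\Prb(Z\leq M)\}\leq\tfrac12\zeta n\epsilon_nr.
\]
Zero coverage is thus optimal when $B\leq G'(0)-\zeta\epsilon_n/2$. This proves \eqref{eq:necessary}. The limits follow from $\rb\to0$ and $\epsilon_n\to0$.

\emph{Part (iii).} We adapt the branch comparison in \citet[Proposition 5]{LZ}. Let
\[
 U_l(B)=\max_{r\leq r_0}\{Br-G(r)+L_O(r)/n\},\qquad U_h(B)=\max_{r\geq r_0}\{Br-G(r)\}.
\]
For $B\leq G'(r_0)$, the second maximiser is $r_0$, and $U_h<U_l$ because $L_O(r_0)>0$. For larger $B$, the slope of $U_h$ exceeds $r_0$, whereas the slopes of $U_l$ are at most $r_0$. The continuous difference $U_h-U_l$ then increases strictly and tends to infinity. Its unique zero is $B_n^\dagger$, where there are opaque optima $r_l\leq r_0<r_h$.

If \eqref{eq:criterion} failed at $B_n^\dagger$, opacity would attain the joint maximum. Both $r_l$ and $r_h$ would be joint optima at which opacity is an optimal report. Since $r_h>\rb$, Proposition \ref{prop:opaque} would force $r_h=1$. This contradicts the uniqueness of full coverage whenever it is optimal.
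\end{proof}

\section{Proofs for large cohorts}\label{app:large}

For $f\in\{w,\gamma,v\}$, write $f^{(n)}(k,j)=\binom nku^kr^{n-k}\binom kjf(k,j)$, with value zero for $k>n$. If $nu\to x$, the binomial law of $|I|$ converges to the Poisson law in total variation. The ratio $f/w$ is bounded, so
\begin{equation}
 \sum_{j\leq k}|f^{(n)}(k,j)-\hat f_x(k,j)|\longrightarrow0.\label{eq:l1}
\end{equation}

\subsection{Proof of Proposition \ref{prop:decoy}}
\begin{proof}
If $x=0$, then $L(r)\leq\kappa nu\to0=\Phi(0)=\Psi(0)$. Assume $x>0$.

\emph{Upper bound.} Under an optimal report, let $\alpha_n(k,j)$ be the probability of late adoption given $|I|=k$ and $|N|=j$. Given these two numbers, the sets and the message are independent of the state. Hence $L(r)=\sum\alpha_nv^{(n)}$, and individual optimality gives $\sum_k\alpha_n\gamma^{(n)}\geq0$ at each level. Every subsequence has a further subsequence along which $\alpha_n$ converges pointwise. By \eqref{eq:l1}, the limit is feasible in \eqref{eq:Phi} and the values converge to its value. Thus $\limsup L(r)\leq\Phi(x)$.

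\emph{A monotone solution of \eqref{eq:Phi}.} Write $h=k-j$. For real $t\geq0$, consider the cutoff rule $a_t(h)=\min\{1,(h+1-t)_+\}$. Its constraint at level $j$ is equivalent to
\[
 S_j(t)=\sum_{h\geq0}a_t(h)\,\frac{(xq)^h-C\Lambda^j(x\qb)^h}{h!}\geq0.
\]
The fraction is negative for $h\leq j$ and positive for $h>j$. So $S_j$ increases strictly on $[0,j+1]$ and is positive from $j+1$ onwards. Let $t_j'$ be the least feasible cutoff. Every larger cutoff is strictly feasible, and $t_j'$ is nondecreasing in $j$ because $S_{j+1}\leq S_j$. Let $t_j''$ be the least $h\geq0$ with $v(j+h,j)\geq0$. This is also nondecreasing in $j$.

The cutoff $t_j=\max\{t_j',t_j''\}$ is optimal at level $j$. Indeed, including every $h>j$ raises the objective and relaxes the constraint. Among the other cases with $v>0$, the value per unit of constraint is $(p-c+\eta)/(c-p)$, which increases with $h$. It is optimal to include these in descending order until they or the constraint are exhausted.

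For small $\varepsilon>0$, put $\alpha(k,j)=a_{t_j+\varepsilon}(k-j)$. This rule is nonincreasing in $j$ for each $k$, satisfies every constraint strictly, and differs from the optimum by at most $\varepsilon$ in each entry. Given $\xi>0$, we can therefore choose $\varepsilon$, then $j_0$, and then $K$, so that
\begin{equation}
 \sum_{k=j}^K\alpha(k,j)\hat\gamma_x(k,j)>0\quad(j\leq j_0),\qquad
 \sum_{j\leq j_0}\sum_{k=j}^K\alpha(k,j)\hat v_x(k,j)>\Phi(x)-\xi.\label{eq:truncated}
\end{equation}

\emph{The report.} If $|I|>K$, send a separate message. If $|I|=k\leq K$, draw $J\in\{-1,0,\dots,k\}$ so that $\Prb(J\geq j\mid k)=\alpha(k,j)$ for $0\leq j\leq k$. Monotonicity makes this possible. Call $\omega=(k,J)$ the type, and let $\mu_\omega=\Prb(J\mid k)$.

For \emph{each} of the finitely many types $\omega=(k,J)$, generate a list $\mathcal F_\omega$ by including every $k$-subset of $[n]$ independently with probability
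\[
 \rho_\omega=\min\{1,n^{J-k+1/2}\}.
\]
Let $Q$ be the joint law of these independent lists. Add $I$ to the list of the true type, and publish all the lists as unordered sets. This message depends only on $I$ and independent randomisation.

Adding $I$ to a list has the same law as conditioning that list to contain $I$. Hence, for $|I|=k\leq K$,
\begin{equation}
 \pi(m\mid I)=Q(m)\sum_{J=-1}^k\frac{\mu_{(k,J)}}{\rho_{(k,J)}}\,\ind\{I\in\mathcal F_{(k,J)}\}.\label{eq:planted}
\end{equation}
Fix $N$ of size $j\leq j_0$. For a type with $k\geq j$, let $Y_\omega$ count the members of $\mathcal F_\omega$ that contain $N$, and put
\[
 X_\omega=\frac{Y_\omega}{\rho_\omega\binom{n-j}{k-j}}.
\]
Let $\nu_m$ be the measure of message $m$. Since $\binom nj\binom{n-j}{k-j}=\binom nk\binom kj$, equation \eqref{eq:planted} gives
\begin{equation}
 \binom nj f_{\nu_m}(N)=Q(m)\sum_{\omega:\,k\geq j}\mu_\omega f^{(n)}(k,j)X_\omega,\qquad f\in\{\gamma,v\}.\label{eq:lists}
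\end{equation}

Under $Q$, the count $Y_\omega$ is binomial. If $J=k$, then $X_\omega=1$. Otherwise its mean has order $n^{J-j+1/2}$. For $J\geq j$ the mean diverges, and Chebyshev's inequality gives $X_\omega\to1$ in probability. For $J<j$ the mean vanishes, so $X_\omega=0$ with probability tending to one. The sum in \eqref{eq:lists} therefore converges in $Q$-probability to $\sum_{k=j}^K\alpha(k,j)\hat f_x(k,j)$.

By symmetry across sets $N$, the report's value from list messages at level $j$ is the $Q$-expectation of the $v$-sum times the indicator that the $\gamma$-sum is nonnegative. This integrand is nonnegative, and \eqref{eq:truncated} makes the indicator tend to one in probability. All other histories contribute nonnegatively. Fatou's lemma and \eqref{eq:truncated} now give $\liminf L(r)\geq\Phi(x)-\xi$. Since $\xi$ was arbitrary, $L(r)\to\Phi(x)$.

\emph{The closed form.} In state one, the limiting counts $(h,j)$ are independent Poisson variables with means $(xq,x\qb)$. In state zero the means are reversed. Denote these laws by $\Prb_1$ and $\Prb_0$. Adding $\zeta/d$ times each constraint in \eqref{eq:Phi} and using \eqref{eq:identity} gives
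\begin{equation}
 \Phi(x)\leq\frac\eta d\sum_{k>2j}\hat w_x(k,j)\{p(k,j)-\tfrac12\}
 =\frac\eta{4d}\{\Prb_1(h>j)-\Prb_0(h>j)\}.\label{eq:dual}
\end{equation}
The derivative of the last difference with respect to $x$ is
\[
 (q-\qb)y(x)-\qb\,\Prb_1(h=j+1)+q\,\Prb_0(h=j+1)=(2q-1)y(x),
\]
because the likelihood ratio at $h=j+1$ is $\Lambda$. The bound in \eqref{eq:dual} thus equals $\Psi(x)$.

Equality holds if, at every level, adoption for all $h>j$ and for a fraction of $h=j$ can make the constraint bind. Writing $h=j+i$ and removing a positive factor, this is possible when
\[
 \sum_{i\geq0}\frac{j!\,x^i}{(j+i)!}\,(q^i-C\qb^{\,i})\leq0.
\]
The terms with $i\geq1$ are positive, and $j!/(j+i)!\leq1/i!$, with equality at $i=0$. The sum is therefore at most $e^{qx}-Ce^{\qb x}$, which is nonpositive for $x\leq\bar x$.

Finally, expanding the exponential shows that
\[
 y(x)=\frac1\pi\int_0^\pi\exp\{-x(1-2\sqrt{q\qb}\cos\phi)\}\,d\phi.
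\]
Since $2\sqrt{q\qb}<1$, the function $y$ decreases strictly from one to zero. Hence $\Psi$ is strictly concave.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}
\begin{proof}
\emph{Convergence of the three problems.} Put $x=nu$ and $\beta_n=B-G'(1)$. Welfare relative to full coverage is the late contribution less $\beta_nx+e_n(x)$, where
\[
 e_n(x)=G'(1)x-n\{G(1)-G(1-x/n)\}\geq0.
\]
The error $e_n$ tends to zero uniformly on bounded sets. Late contributions lie in $[0,1+\eta]$ and $\beta_n\to\beta>0$, so all maximisers stay bounded.

Let $nu\to x$. Proposition \ref{prop:decoy} gives $L\to\Phi(x)$, and \eqref{eq:l1} gives $L_T\to T(x)$. The opaque odds at level $j$ tend to $\Lambda^{-j}e^{(2q-1)x}$. A level whose limiting odds equal $C$ has a positive social contribution, which $\Omega$ includes. Hence $\limsup L_O\leq\Omega(x)$, with convergence outside a discrete set of thresholds. The function $\Omega$ is right-continuous and upper semicontinuous, and vanishes on $[0,\bar x)$.

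Convergent subsequences of maximisers give upper bounds on the three values. Fixed choices of $x$, taken outside the thresholds for opacity, give matching lower bounds. The values therefore converge to $\Phi^*(\beta)$, $T^*(\beta)$, and $\Omega^*(\beta)$. Every limit point of maximisers attains the corresponding limiting maximum.

\emph{Part (i).} For $x>0$ we have $\Phi(x)>T(x)$: full disclosure leaves the level-zero constraint slack, so a little of the case $k=j=0$ can be added. We also have $\Phi(x)>\Omega(x)$: opacity induces no adoption at some level $j$, and the cases $k>2j$ can be added there. Finally, $\Phi^*(\beta)>0$, because $\Phi=\Psi$ near zero and $\Psi'(0)=\kappa>\beta$. Whether a restricted maximum is attained at zero or at a positive point, it is thus strictly below $\Phi^*(\beta)$.

\emph{Part (ii).} For $\beta_C<\beta<\kappa$, the unique maximiser $x^*$ of $\Psi(x)-\beta x$ solves $\kappa y(x^*)=\beta$ and lies in $(0,\bar x)$. Since $\Phi\leq\Psi$ with equality there, it also uniquely maximises $\Phi(x)-\beta x$. Hence $n(1-r^*)\to x^*<\bar x$, and eventually $r^*>r_0$.

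By \eqref{eq:dual} and the symmetry between $h$ and $j$,
\[
 T=\frac d\eta\,\Psi+\frac\zeta2(1-y).
\]
The function $e^xy(x)$ is increasing, so $-y'\leq y$. Using $\kappa>\eta/2$, we obtain
\[
 T'\leq\Big(\frac{d\kappa}\eta+\frac\zeta2\Big)y<\kappa y.
\]
The derivative of $T(x)-\beta x$ is therefore negative on $[x^*,\infty)$. All its maximisers lie strictly below $x^*$, and eventually $r_T>r^*$.

\emph{Part (iii).} For $B=G'(1)+\beta$ with $\beta>0$, the high opaque branch is maximised at full coverage and has relative value zero. By the convergence argument above, the relative value of the low branch tends to $\max_{x\geq\bar x}\{\Omega(x)-\beta x\}$. This is positive for $\beta<\beta^\dagger$ and negative for $\beta>\beta^\dagger$. Hence $B_n^\dagger\to G'(1)+\beta^\dagger$. Also $\beta^\dagger<\kappa$, since its defining maximum is attained and $\Omega(x)\leq\Psi(x)<\kappa x$ for $x>0$.

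It remains to compare $\beta^\dagger$ with $\beta_C$. At $\bar x$, opacity induces adoption only at level zero, with zero private surplus. Identity \eqref{eq:identity} gives
\[
 \beta^\dagger\geq\frac{\Omega(\bar x)}{\bar x}
 =\kappa\,\frac{e^{-\qb\bar x}-e^{-q\bar x}}{(2q-1)\bar x}>\kappa e^{-\bar x/2},
\]
where the last step uses $\sinh t>t$ for $t>0$. Put $z=\bar x\sqrt{q\qb}\leq\bar x/2$. The logarithmic mean of $q$ and $\qb$ exceeds their geometric mean, so
\[
 z<\frac{\sqrt{q\qb}\,\log\Lambda}{q-\qb}<1.
\]
Consequently,
\[
 y(\bar x)\leq e^{-\bar x+z^2}\leq e^{-\bar x+z}\leq e^{-\bar x/2},
\]
and $\beta_C<\beta^\dagger$. Applying part (ii) along $B=B_n^\dagger$ gives $r_0<r^*<1$ for all sufficiently large $n$. Every low opaque optimum is at most $r_0$, and the high optimum is one because $B_n^\dagger>G'(1)$.
\end{proof}

\end{document}
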